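# Parameter-free Regret without Unbiased Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic reduction from online convex optimization to the estimation of sums of subgradients. The learner receives only estimates of sums over past intervals. Their errors may be biased, dependent, or chosen together with the losses. Suppose intervals of length $n$ are estimated to within a concave function $\rho(n)\le Gn$. We show that the optimal parameter-free regret on $G$-Lipschitz losses in a Hilbert space is

$$\epsilon+\Theta\Big(\|u\|\sqrt{T\Lambda}\,\Big(G+\sum_{n\le T/\Lambda}\frac{\rho(n)}{n^{3/2}}\Big)\Big),$$

where $\Lambda$ is the usual logarithmic factor for competing with all $u$. The algorithm is efficient and extends to every geometry with a strongly convex regularizer.

It follows that, for every memoryless noise model, regret minimization and estimation have the same exponent above $1/2$. We also obtain high-probability regret $\tilde O(\|u\|T^{1/p})$ under dependent heavy-tailed noise, even if the adversary knows the noise in advance. Finally, the Maxwell–Woodroofe condition determines exactly when dependent noise permits $O(\sqrt T)$ regret.

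## 1 Introduction

This paper studies online convex optimization when the gradient noise has no martingale structure. In each of $T$ rounds, a learner picks $w_t$ from a convex set $\mathcal W$ and pays $\ell_t(w_t)$, where $\ell_t$ is convex and $G$-Lipschitz. Given subgradients $\mu_t\in\partial\ell_t(w_t)$, its regret against a comparator $u$ satisfies

$$\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le R_T(u):=\sum_{t=1}^T\langle\mu_t,w_t-u\rangle .$$

When $\mu_t$ is observed, *parameter-free* algorithms achieve $R_T(u)\le\epsilon+\tilde O(G\|u\|\sqrt T)$ for all $u$ at once, even on unbounded domains (Streeter and McMahan, 2012; Cutkosky and Orabona, 2018).

Often the learner sees only $g_t=\mu_t+\xi_t$. Jun and Orabona (2019) treated sub-exponential noise in expectation. Zhang and Cutkosky (2022) obtained $\tilde O(\epsilon+\|u\|T^{1/p})$ in high probability when the noise has a bounded $p$-th moment. Later work adapted to unknown moments on bounded domains (Liu, 2025; Aggarwal, 2026) and sharpened the confidence terms (H. Zhang et al., 2026). All of these results require $\xi_t$ to have mean zero given the past.

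Without that assumption, the regret bounds we know of are much weaker. Bounds for corrupted gradients charge $\sum_t\min(\|\xi_t\|,G)$, which is linear in $T$ for white noise (Zhang and Cutkosky, 2025). Arguments based on perturbed prefix sums (Kairouz et al., 2021), or on delaying polynomially mixing feedback (Abélès et al., 2025), lose a power of $T$. More is known when the objective is fixed. Kushner and Clark (1978) prove convergence under pathwise conditions on interval sums of the noise. Dorfman and Levy (2022), Koloskova et al. (2023) and Chandak et al. (2026) give rates for Markovian, linearly correlated and long-memory noise. These analyses do not cover adversarial losses.

We show that low regret requires only the ability to *estimate sums of subgradients in hindsight*, and we determine the exact cost of the estimation error. On the unit ball with $G=1$, our upper and lower bounds give the following rates.

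| Error on intervals of length $n$ | Optimal regret |
|---|---|
| $n^H$ with $0\le H<1/2$ | $\sqrt T$ |
| $\sqrt n$ | $\sqrt T\log T$ |
| $n^H$ with $1/2<H\le1$ | $T^H$ |
| $\min(n,d)$, as caused by a delay $d\le T$ | $\sqrt{dT}$ |

In the second row, gradient descent suffers $\Omega(T^{2/3})$.

**Motivation:** Unbiasedness fails when noise is correlated in time, and when gradients are delayed or compressed. It also fails when the learner applies a robust mean estimator to heavy-tailed data. Das et al. (2024) identify this uncontrolled bias as a main obstacle to using optimal mean estimators inside gradient methods. Our reduction needs only an error bound, so the estimator can be designed and analyzed separately from the learner.

**Contribution and Organization:** Section 2 defines the model and Section 3 explains why standard methods fail. Section 4 gives the basic algorithm. Our main result is the parameter-free bound of Section 5, together with the matching lower bound of Section 6. Section 7 applies the reduction to dependent and heavy-tailed noise. Section 8 removes knowledge of the errors on bounded domains. All proofs are in the appendices.

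## 2 Preliminaries

We work in a finite-dimensional normed space or a separable Hilbert space, with dual norm $\|\cdot\|_*$. The set $\mathcal W$ is closed and convex, and $\|\mu_t\|_*\le G$. For an interval $I$ of rounds, write $S_I=\sum_{t\in I}\mu_t$. Once $I$ has ended, the learner may request an estimate $\hat S_I$. The simplest example is $\hat S_I=\sum_{t\in I}g_t$, but estimates of different intervals need not be consistent with each other.

**Definition 1.** A *profile* is a nondecreasing concave function $\rho:[0,\infty)\to[0,\infty)$. The estimates are *$\rho$-accurate* if $\|\hat S_I-S_I\|_*\le\rho(|I|)$ for every interval $I$.

This is a property of the realized sequence and involves no probability. Put $\bar\rho(n)=\min(\rho(n),Gn)$. When $\rho$ is known, we replace $\hat S_I$ by $0$ whenever $G|I|<\rho(|I|)$, so the errors are at most $\bar\rho(|I|)$. For real $n\ge1$ define

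$$\Gamma(n)=G+\sum_{j\ge0:\ 2^j\le n}2^{-j/2}\bar\rho(2^j).$$

This quantity will play the role of the Lipschitz constant. It equals $G+\sum_{k\le n}\bar\rho(k)k^{-3/2}$ up to universal factors. It is nondecreasing, and since $\bar\rho(2n)\le2\bar\rho(n)$,

$$\Gamma(2n)\le3\Gamma(n),\qquad G\le\Gamma(n)\le5G\sqrt n.\tag{1}$$

Let $D$ be the Bregman divergence of a differentiable, 1-strongly convex regularizer, so that $D(u,w)\ge\frac12\|u-w\|^2$. On a bounded domain, let $\Delta\ge\sup_uD(u,w_1)$. For the unit ball of a Hilbert space we take $\Delta=1/2$. If $y$ minimizes $\langle s,w\rangle+A\,D(w,x)$ over $w\in\mathcal W$, the standard three-point inequality says that

$$\langle s,y-v\rangle\le A\big(D(v,x)-D(v,y)-D(y,x)\big)\quad\text{for all }v\in\mathcal W.\tag{2}$$

The letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors.

## 3 Challenges

The usual analysis bounds the regret on the observed $g_t$ and then controls $\sum_t\langle\xi_t,w_t-u\rangle$. Accurate interval sums take care of the part involving $u$. The part involving $w_t$ is normally treated as a martingale. Zhang and Cutkosky (2022) found this difficult even for unbiased noise, because parameter-free iterates can be exponentially large. In our setting the sum is not a martingale, and it can be large even for bounded iterates.

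Consider gradient descent on $\mathbb R$, started at $0$ with step size $\eta\le1$. Let $m=\lfloor1/\eta\rfloor$, and repeat a cycle of four stages of $m$ rounds each, in which

$$(\mu_t,\xi_t)=(0,m^{-1/2}),\quad(-1,0),\quad(0,-m^{-1/2}),\quad(1,0).$$

The noise on any $n$ consecutive rounds sums to at most $\sqrt n$ in absolute value. The iterates stay in $[-1,1]$, so projection changes nothing. The true gradients of a cycle sum to zero, yet the learner loses $\eta m+\eta m^{3/2}$ in it.

If $\eta\ge T^{-2/3}$, the regret is therefore $\Omega(T\sqrt\eta)=\Omega(T^{2/3})$. If $\eta<T^{-2/3}$, a noiseless constant gradient lasting $T^{2/3}$ rounds gives regret $\Omega(T^{2/3})$ against a unit comparator.

Batching does not help. Holding the iterate fixed for $n$ rounds gives a bound of order $\sqrt{Tn}+T\rho(n)/n$, which is at best $T^{3/4}$ when $\rho(n)=\sqrt n$. Short intervals allow a quick reaction, while long ones have smaller relative error. We will use all lengths together.

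## 4 Bounded Domains via Rollback

Suppose we can handle $n$ rounds from any starting point $x$ with regret $A\,D(u,x)+Q$. To handle $2n$ rounds, run this method from $x$ for the first half. Then *return to $x$* and take one mirror descent step, using the estimate $\hat S=S+e$ of the entire first half and a slightly larger weight $A+\lambda$. Run the second half from the resulting point $y$.

Compare the first half with $y$ and the second half with $u$. By (2), the regret against $u$ is at most

$$A\,D(y,x)+A\,D(u,y)+2Q+\langle S,y-u\rangle\le(A+\lambda)D(u,x)+2Q+\underbrace{\langle e,u-y\rangle-\lambda D(u,y)}_{\le\,\|e\|_*^2/(2\lambda)}.$$

The gap between the two weights leaves a negative term that absorbs the error, whatever its direction.

Unrolling this recursion gives a simple algorithm. Let $b_t=2^{j(t)}$ be the largest power of two dividing $t$, and let $I_t=(t-b_t,t]$. These are the intervals of Fenwick's (1994) data structure, which also appear in private tree aggregation (Kairouz et al., 2021). Returning to an earlier iterate resembles the Lookahead optimizer (M. Zhang et al., 2019).

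> **Algorithm 1: Mirror descent with rollback**
>
> **Require:** $w_1\in\mathcal W$, weights $\lambda>0$ and $\lambda_0,\lambda_1,\ldots\ge0$. Put $A_j=\lambda+\lambda_0+\dots+\lambda_j$ and $A_{-1}=\lambda$.
>
> For $t=1,2,\dots$:
> 1. Play $w_t$, then request $\hat S_{I_t}$.
> 2. Set $w_{t+1}=\operatorname{argmin}_{w\in\mathcal W}\ \langle\hat S_{I_t},w\rangle+A_{j(t)}D(w,w_{t+1-b_t})$.

**Theorem 2.** *Let $e_t=\hat S_{I_t}-S_{I_t}$. For arbitrary estimates and every $u\in\mathcal W$, Algorithm 1 satisfies*

$$R_T(u)\le\Big(\lambda+\sum_{2^j<T}\lambda_j\Big)D(u,w_1)+\sum_{t\le T}\frac{\|\mu_t\|_*^2}{2\lambda}+\sum_{t<T}\frac{\|e_t\|_*^2}{2\lambda_{j(t)}},$$

*with the convention $0/0=0$. If the estimates are $\rho$-accurate, take $\lambda=G\sqrt{T/(2\Delta)}$ and $\lambda_j=2^{-j/2}\bar\rho(2^j)\sqrt{T/(2\Delta)}$. Then*

$$R_{T'}(u)\le\sqrt{2\Delta T}\;\Gamma(T)\qquad\text{for all }T'\le T\text{ and }u\in\mathcal W.$$

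For $\rho=0$ this is the classical mirror descent bound, with the same constant.

## 5 Parameter-free Extension

Now let $\mathcal W$ be the whole space, and let $D$ and $\Delta$ refer to its unit ball. By Theorem 2, a run of Algorithm 1 on the ball, over an interval $I$ of at most $n$ rounds, earns at least $\|S_I\|_*-B$, where $B=\sqrt{2\Delta n}\,\Gamma(n)$. The learner cannot observe these earnings, but a large estimated sum certifies them.

We may therefore bet in proportion to certified wealth, following the reward-doubling idea of Streeter and McMahan (2012). The best $n$ depends on $\|u\|$, so we add the outputs of several copies, as in Cutkosky (2019).

> **Algorithm 2: Betting certified wealth**
>
> **Require:** $T,G,\rho$ and $\epsilon>0$. For each power of two $K\le T$, run the copy below. Play the sum of their outputs.
>
> 1. Set $n=\lfloor T/K\rfloor$, $B=\sqrt{2\Delta n}\,\Gamma(n)$ and $W=\epsilon/(2K)$.
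> 2. Start an epoch. Restart Algorithm 1 on the unit ball, tuned for horizon $n$. Count time from the start of the epoch and set $P_0=0$.
> 3. In round $s$, output $Wv_s/(2B)$, where $v_s$ is the iterate of Algorithm 1. Then set $P_s=P_{s-b_s}+\hat S_{I_s}$.
> 4. If $\|P_s\|_*\ge4B$, double $W$ and go to step 2. Otherwise, if $s=n$, halve $W$ and go to step 2. Otherwise continue the epoch.

Define

$$\Lambda(U)=\min\Big\{T,\ \log\Big(e+\frac{U\sqrt{2\Delta T}\,\Gamma(T)}{\epsilon}\Big)\Big\}.$$

**Theorem 3.** *If the estimates are $\rho$-accurate, then for every $u$, with $\Lambda=\Lambda(\|u\|)$, Algorithm 2 guarantees*

$$R_T(u)\le\epsilon+C\|u\|\sqrt{\Delta T\Lambda}\;\Gamma(T/\Lambda).$$

The same bound holds on any closed convex domain, by the distance-penalty reduction of Cutkosky and Orabona (2018). Play a nearest point $\Pi w_t\in\mathcal W$, and let $\nu_t$ be a subgradient at $w_t$ of the distance to $\mathcal W$. For $u\in\mathcal W$ we have $\langle\mu_t,\Pi w_t-u\rangle\le\langle\mu_t+G\nu_t,w_t-u\rangle$. The learner knows $\nu_t$ exactly, so the errors are unchanged and $G$ at most doubles.

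**Complexity Analysis:** Algorithm 1 uses one estimate and one mirror step per round, and stores $O(\log T)$ iterates. Algorithm 2 runs $O(\log T)$ copies. The intervals requested by each copy have total length $O(T\log T)$. In Euclidean $\mathbb R^d$, any linear-time estimator therefore gives amortized time $O(d\log^2T)$ per round.

## 6 Lower Bounds via Delays

Theorems 2 and 3 are optimal in Hilbert space for every profile. This already holds for linear losses on $\mathbb R$ that are fixed in advance. Call a pair of real sequences $(\mu_t,g_t)$ *admissible* if $|\mu_t|\le G$ and the estimates $\sum_{t\in I}g_t$ are $\rho$-accurate.

**Theorem 4.** *Consider any algorithm on $\mathbb R$ that observes the $g_t$. It may be randomized, with integrable iterates. Fix $U>0$ and let $\Lambda=\Lambda(U)$, with $\Delta=1/2$.*

1. *For some admissible pair and some $|u|=U$, we have $\mathbb ER_T(u)\ge cU\sqrt T\,\Gamma(T)$.*
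2. *If $\mathbb ER_T(0)\le\epsilon$ on every admissible pair, then for some admissible pair and some $|u|=U$,*
$$\mathbb ER_T(u)\ge cU\sqrt{T\Lambda}\;\Gamma(T/\Lambda).$$

The proof writes the profile as a positive combination of the functions $\min(n,2^j)$. Each is the error caused by delaying part of the gradient for about $2^j$ rounds. A single such delay costs order $\sqrt{2^jT}$ (Weinberger and Ordentlich, 2002). With independent instances, the costs of different delays would add only in squares. We drive all of them with one sequence of random signs, which makes the costs add linearly.

We can also show that estimation is *necessary* for low regret. A *channel* assigns to each $\mu$ with $\|\mu\|\le G$ a nonempty set $\mathcal P(\mu)$ of distributions on some observation space. In each round, the adversary picks $\mu_t$ and $Q_t\in\mathcal P(\mu_t)$ using the past and $w_t$, and the learner observes a draw from $Q_t$. The estimation problem is the same without the moves $w_t$. We assume that one can sample from a measurably chosen member of $\mathcal P(\mu)$. The moment model of Zhang and Cutkosky (2022) is one example.

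**Theorem 5.** *Fix a channel on a Hilbert space and $\alpha\in[1/2,1]$. The following are equivalent. Each is required for every horizon and every $\delta$, with probability $1-\delta$ against every adversary, and with polylogarithmic dependence on $1/\delta$.*

- *(a) The sum of $n$ gradients can be estimated with error $\tilde O(n^\alpha)$.*
- *(b) Regret $\tilde O(T^\alpha)$ is achievable against all of the unit ball.*
- *(c) Parameter-free regret $\epsilon+\tilde O(\|u\|T^\alpha)$ is achievable for all $u$ at once.*

## 7 Dependent Heavy Tails via Truncation

We return to observations $g_t=\mu_t+\xi_t$ in a Hilbert space, and write $\xi_I=\sum_{t\in I}\xi_t$. Suppose the noise is adapted to a filtration $(\mathcal F_t)$ such that, almost surely and for all $t$ and $n$,

$$\mathbb E\big[\|\xi_t\|^p\mid\mathcal F_{t-1}\big]\le\sigma^p,\qquad\big\|\mathbb E[\xi_{(t,t+n]}\mid\mathcal F_t]\big\|\le\beta n^H.\tag{3}$$

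Here $\sigma>0$, $p\in(1,2]$ and $H\in[1/2,1]$. Unbiased noise is the case $\beta=0$. We do *not* require $\mu_t$ to be adapted, so the losses may depend on future noise.

Let $L=\log(5T^3/\delta)$ and $k=\lceil3L\rceil$. For an interval $I$, let $\tau_I$ be the $k$-th largest of the norms $\|g_t\|$, $t\in I$, or $0$ if $|I|<k$. We use

$$\hat S_I=\sum_{t\in I}\operatorname{clip}_{\tau_I}(g_t),\tag{4}$$

where $\operatorname{clip}_\tau$ is projection onto the ball of radius $\tau$. Truncation at an order statistic is classical; see Lugosi and Mendelson (2021). Write $\kappa_a=\min\{\log(2T),(a-\frac12)^{-1}\}$.

**Theorem 6.** *Under (3), run Algorithm 2 with the estimates (4) and the profile of Lemma 12. With probability at least $1-\delta$, for all $u$,*

$$R_T(u)\le\epsilon+C\|u\|\Big[G\sqrt{T\Lambda L}+\kappa_{1/p}\,\sigma T^{1/p}(\Lambda L)^{1-1/p}+\kappa_H^2\,\beta\sqrt L\,T^H\Lambda^{1-H}\Big],$$

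*where $\Lambda\le\log(e+5\|u\|GT/\epsilon)$.*

For $\beta=0$ this recovers the rate of Zhang and Cutkosky (2022), with $G\sqrt T$ in place of $GT^{1/p}$. Their rate survives any dependence with $H\le1/p$, and Theorem 4 shows that it is unattainable for $H>1/p$. No iterate appears in any concentration inequality in the proof.

Other noise models need only their own estimation bound. For example, interval sums of scalar fractional Gaussian noise have variance $\sigma^2n^{2H}$. A union bound makes plain sums $\rho$-accurate with $\rho(n)=\sigma n^H\sqrt{2\log(2T^2/\delta)}$, with probability $1-\delta$. Theorem 3 then gives regret $\epsilon+\tilde O(\|u\|(G\sqrt T+\sigma T^H))$ for $H\ge1/2$.

If the observations are adapted and have finite variance, Algorithm 1 pays the sum over scales only for the *predictable* part of the noise. This holds in any geometry.

**Theorem 7.** *Suppose $g_t$ is $\mathcal F_t$-measurable, $\mathbb E\|\xi_t\|_*^2\le\sigma^2$, and $\mathbb E\|\mathbb E[\xi_{(t,t+n]}\mid\mathcal F_t]\|_*^2\le\rho(n)^2$ for a profile $\rho$. Run Algorithm 1 on plain sums, tuned as in Theorem 2 with $G+\sigma$ in place of $G$ and $\rho$ in place of $\bar\rho$. Then for every $u\in\mathcal W$,*

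$$\mathbb ER_T(u)\le\sqrt{2\Delta T}\Big(G+\sigma+3\sum_{2^j\le T}2^{-j/2}\rho(2^j)\Big).$$

*For fixed $G,\sigma>0$ and $\rho$, regret $O(\sqrt T)$ is achievable on the Hilbert unit ball over this class if and only if $\sum_n\rho(n)n^{-3/2}<\infty$.*

This series is the one in the central limit theorem of Maxwell and Woodroofe (2000). For instance, suppose $\|\mathbb E[\xi_{t+k}\mid\mathcal F_t]\|\le k^{-a}$. Delaying the feedback by $k$ rounds balances $Tk^{-a}$ against $\sqrt{Tk}$ and gives $T^{(1+a)/(1+2a)}$, as in Abélès et al. (2025). Theorem 7 gives $O(\sqrt T)$ for every $a>1/2$.

## 8 Unknown Errors via Restarts

On a bounded domain, the learner need not know anything about the errors. An error is costly only when the iterates move, and movement is both observable and rewarded by the negative terms of Section 4. We can therefore increase the weights whenever the iterates have moved too much. Let $h=\lceil\log_2T\rceil+1$.

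> **Algorithm 3: Restarting on movement**
>
> For phases $k=0,1,\dots$:
> 1. Restart Algorithm 1 from $w_1$, with $\lambda$ and all $\lambda_j$ equal to $2^kG\sqrt{T/(h\Delta)}$. Count time from the start of the phase.
> 2. End the phase after the first round $s$ with $M_s:=\frac12\sum_{t:\ t+b_t<s}\|w_{t+b_t+1}-w_{t+1}\|^2\ge4h\Delta$.

**Theorem 8.** *Let $\mathcal E^2$ be the sum of the squared errors of the estimates requested by Algorithm 3. For arbitrary estimates and all $u\in\mathcal W$,*

$$R_T(u)\le4G\sqrt{h\Delta T}+4h\sqrt\Delta\,\mathcal E.$$

*If each estimate is first scaled down to norm at most $G|I|$, then $R_T(u)\le8h\sqrt{\Delta T}\,\Gamma(T)$ for every profile $\rho$ for which the original estimates are $\rho$-accurate.*

The estimator (4) uses none of $\sigma,p,\beta,H$. On a bounded domain we therefore obtain the rate of Theorem 6, up to a factor $O(\log T)$, without knowing any of them.

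## 9 Conclusion

We have reduced online convex optimization to the estimation of interval sums, at a cost that is optimal in Hilbert space for every concave error profile. The main technique is to redo each dyadic block as a single, slightly shorter mirror step. This absorbs estimation errors deterministically, so probability is needed only in the analysis of the estimator.

**Limitations:** Our algorithms use $T$ and $G$, and Algorithm 2 also uses $\rho$. Some knowledge of the errors is necessary there, since requiring $R_T(0)\le\epsilon$ under arbitrary errors forces $G\sum_t\|w_t\|\le\epsilon$. We do not claim that the logarithms in Theorems 6 and 8, or the dependence on $\Delta$ outside Hilbert space, are optimal. Finally, the estimator must handle gradients that change from round to round. A guarantee for i.i.d. data alone does not suffice.

## Appendix A: Mirror Descent with Rollback

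We first prove an inequality that keeps the negative terms. It does not use the bound on $\|\mu_t\|_*$.

**Lemma 9.** *Fix $u\in\mathcal W$ and let $m=\lceil\log_2T\rceil$. For $t<T$, put $u_t=w_{t+b_t+1}$ if $t+b_t<T$, and $u_t=u$ otherwise. Then Algorithm 1 satisfies*

$$R_T(u)\le A_{m-1}D(u,w_1)+\sum_{t\le T}\frac{\|\mu_t\|_*^2}{2\lambda}+\sum_{t<T}q_t,$$

*where*

$$q_t=\langle e_t,u_t-w_{t+1}\rangle-\lambda_{j(t)}\big[D(u_t,w_{t+1})+D(w_{t+1},w_{t+1-b_t})\big].$$

*Proof.* Set $z_s=w_s$ for $s\le T$. For $s>T$, set $z_s=u$ and $\mu_s=0$. For a dyadic block $J=(a,a+2^j]\subseteq(0,2^m]$, define

$$F(J)=\sum_{s\in J}\langle\mu_s,z_s-z_{a+2^j+1}\rangle-A_{j-1}D(z_{a+2^j+1},z_{a+1}).$$

At the root, $F((0,2^m])=R_T(u)-A_{m-1}D(u,w_1)$. At a leaf, strong convexity gives $F(\{s\})\le\|\mu_s\|_*^2/(2\lambda)$.

Let $J$ have length $2^{j+1}$ and halves $J',J''$, and let $t$ be the last round of $J'$. Then $j(t)=j$ and $J'=I_t$. With $x=z_{t+1-b_t}$, $y=z_{t+1}$ and $v=z_{t+b_t+1}$,

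$$F(J)-F(J')-F(J'')=\langle S_{I_t},y-v\rangle-A_jD(v,x)+A_{j-1}\big(D(y,x)+D(v,y)\big).$$

If $t<T$, then $y$ is the mirror step from $x$, and $v=u_t$. Substituting $S_{I_t}=\hat S_{I_t}-e_t$ and applying (2) bounds the right side by $q_t$. If $t\ge T$, then $y=v=u$ and the right side is $-\lambda_jD(u,x)\le0$.

Each $t<2^m$ arises from exactly one block $J$. Summing over the blocks proves the lemma. ∎

**Proof of Theorem 2.** Strong convexity and Young's inequality give $q_t\le\|e_t\|_*^2/(2\lambda_{j(t)})$, which proves the first claim. For the second, apply the first at horizon $T'$. At most $T/2^j$ rounds have $j(t)=j$, so level $j$ contributes at most

$$\lambda_j\Delta+\frac{T\bar\rho(2^j)^2}{2^{j+1}\lambda_j}=\sqrt{2\Delta T}\,2^{-j/2}\bar\rho(2^j).$$

Likewise $\lambda\Delta+G^2T/(2\lambda)=G\sqrt{2\Delta T}$. ∎

## Appendix B: Betting Certified Wealth

**Lemma 10.** *With $\rho$-accurate estimates, the outputs of one copy in Algorithm 2, started with wealth $\epsilon'$, satisfy*

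$$R_T(u)\le\epsilon'+5B\|u\|\Big(\frac{2T}n+2+\log_2\Big(1+\frac{5B\|u\|}{\epsilon'}\Big)\Big).$$

*Proof.* The unit ball contains a point at distance at least 1 from the starting point. Hence $2\Delta\ge1$ and $B\ge\sqrt n\,\Gamma(n)$. The vector $P_s$ adds estimates of intervals that partition the first $s$ rounds of the epoch and have distinct dyadic lengths. Its error is therefore at most

$$\sum_{2^j\le n}\bar\rho(2^j)\le\sqrt n\,(\Gamma(n)-G)\le B-G.$$

Let an epoch $I$, finished or not, last $s$ rounds. Since $\|P_{s-1}\|_*<4B$, we have $\|S_I\|_*\le4B+(B-G)+G=5B$. If the epoch ends by doubling, then also $\|S_I\|_*\ge3B$.

By Theorem 2, the gain of the copy during the epoch is

$$-\frac W{2B}\sum_{t\in I}\langle\mu_t,v_t\rangle\ge\frac W{2B}\big(\|S_I\|_*-B\big).$$

This is at least $W$ for a doubling epoch, and at least $-W/2$ for any epoch. By induction, $\epsilon'$ plus the total gain is at least $W$ at the start of each epoch, and at least $W/2$ at time $T$.

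Suppose there are $N_+$ doublings and $N_-$ halvings, so $N_-\le T/n$. Put $a=N_+-N_--1$ and $x=5B\|u\|$. There are at most $a+2N_-+2$ epochs, and so

$$R_T(u)\le\epsilon'-\epsilon'2^a+x(a+2N_-+2).$$

Let $a_0=\log_2(1+x/\epsilon')$. Then $\epsilon'2^a\ge x2^{a-a_0}\ge x(a-a_0)$, which completes the proof. ∎

**Proof of Theorem 3.** The regret of the sum at $u$ equals the regret of any one copy at $u$ plus the regrets of the others at $0$. The initial wealths total at most $\epsilon$. In particular $R_T(u)\le\epsilon+GT\|u\|$, which settles the case $\Lambda=T$.

Otherwise choose the copy with $K\le\Lambda<2K$. Then $T/n\le2\Lambda$, and (1) gives $B\le6\sqrt{\Delta T/\Lambda}\,\Gamma(T/\Lambda)$. Since also $B\le\sqrt{2\Delta T}\,\Gamma(T)$,

$$\log\big(1+10KB\|u\|/\epsilon\big)\le\log(10K)+\Lambda\le C\Lambda.$$

Substitute these bounds into Lemma 10. ∎

## Appendix C: Lower Bounds

**Lemma 11.** *For each integer $1\le K\le T$, there are sequences $(\mu_t,g_t)$, determined by independent uniform signs $z_1,\dots,z_T$, such that:*

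- *(a) the pair is admissible for every $z$;*
- *(b) $g_t$ depends only on $z_1,\dots,z_t$, and $\mathbb E[\mu_t\mid z_1,\dots,z_{t-1}]=0$;*
- *(c) with probability at least $e^{-12K}$, $\sum_t\mu_t\ge c_1\sqrt{TK}\,\Gamma(T/K)$, where $c_1>0$ is universal.*

*Proof.* If $T/K<4$, take $\mu_t=g_t=Gz_t$ for $t\le K$ and zero afterwards. The sum is $GK$ with probability $2^{-K}$, and $\sqrt{TK}\,\Gamma(T/K)\le20GK$ by (1). Otherwise, let $n=2^{J+2}$ be the largest power of two that is at most $T/K$.

**Step 1: Decompose the profile.** Interpolate $\bar\rho$ linearly between $0,1,2,4,\dots,2^J$, and extend it as a constant after $2^J$. The resulting function $f$ is concave, nondecreasing and at most $\bar\rho$. If $a_j\ge0$ is its drop in slope at $2^j$, then

$$f(l)=\sum_{j=0}^Ja_j\min(l,2^j),\qquad\sum_ja_j=\bar\rho(1)\le G.$$

Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$,

$$\sum_{i=0}^J2^{-i/2}\bar\rho(2^i)=\sum_ja_j\sum_{i=0}^J2^{-i/2}\min(2^i,2^j)\le6\sum_ja_j2^{j/2}.$$

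Using (1) and $T/K<8\cdot2^J$, we obtain

$$V:=\sqrt n\Big(G+\sum_ja_j2^{j/2}\Big)\ge\frac{\sqrt n\,\Gamma(2^J)}6\ge c\sqrt{T/K}\,\Gamma(T/K).\tag{5}$$

**Step 2: Build the sequences.** Use $K$ consecutive blocks of length $n$, followed by rounds with $\mu_t=g_t=0$. For each $j\le J$, split every block into cells of length $2^j$. Call a cell *interior* if it is neither first nor last in its block. For an interior cell $Q$, put $y_Q=\operatorname{sign}(\sum_{t\in Q}z_t)$, with $\operatorname{sign}(0)=0$.

Set $\mu^{(j)}_t=y_Q$ on the cell just before $Q$, and $g^{(j)}_t=y_Q$ on the cell just after $Q$. All other values are zero, including those for $t\le0$. For $t\le Kn$ define

$$\mu_t=\frac G2z_t+\frac14\sum_ja_j\mu^{(j)}_t,\qquad g_t=\frac G2z_t+\frac14\sum_ja_jg^{(j)}_t.$$

Then $|\mu_t|\le G$. Also $g^{(j)}_t=\mu^{(j)}_{t-2^{j+1}}$ for every $t$, so

$$\Big|\sum_{t\in I}\big(g^{(j)}_t-\mu^{(j)}_t\big)\Big|\le2\min(|I|,2^{j+1})\le4\min(|I|,2^j).$$

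The total error on $I$ is thus at most $f(|I|)\le\rho(|I|)$, proving (a). Each $g_t^{(j)}$ depends only on earlier signs, and each $\mu_t^{(j)}$ is an odd function of later signs. This proves (b).

**Step 3: The scales add up.** Within one block let $Z=\sum_tz_t$ and

$$Y=\sum_t\mu_t=\frac G2Z+\frac14\sum_ja_j2^j\sum_{\substack{Q\text{ interior}\\|Q|=2^j}}y_Q.$$

A sum of $N$ independent symmetric variables bounded by 1 has fourth moment at most $3N^2$. The triangle inequality therefore gives $\|Y\|_{L^4}\le V$.

Level $j$ has at least $n/2^{j+1}$ interior cells. For each of them, Khintchine's inequality gives $\mathbb E[y_QZ]=\mathbb E|\sum_{t\in Q}z_t|\ge2^{(j-1)/2}$. Hence

$$\mathbb E[YZ]\ge\frac{Gn}2+\frac n{8\sqrt2}\sum_ja_j2^{j/2}\ge\frac{\sqrt n\,V}{12}.$$

By Cauchy–Schwarz, $\|Y\|_{L^2}\ge V/12$. The variable $Y$ is symmetric, so the Paley–Zygmund inequality applied to $Y^2$ yields

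$$\mathbb P(Y\ge V/24)\ge\tfrac9{32}\,12^{-4}\ge e^{-12}.$$

The $K$ block sums are independent. Together with (5), this proves (c). ∎

**Proof of Theorem 4.** Let $X(z)$ be the expectation of $\sum_t\mu_tw_t$ over the algorithm's randomness, on the pair determined by $z$. By Lemma 11(b), $\mathbb E_zX(z)=0$.

For part 1, take $K=1$. Then

$$\mathbb E_z\Big[X(z)+U\Big|\sum_t\mu_t\Big|\Big]\ge e^{-12}c_1U\sqrt T\,\Gamma(T),$$

so some $z$ and some $u=\pm U$ attain this bound.

For part 2, the variable $\epsilon-X(z)$ is nonnegative and has mean $\epsilon$. The event in Lemma 11(c) therefore contains a $z$ with $\epsilon-X(z)\le\epsilon e^{12K}$. For this $z$,

$$\mathbb ER_T(-U)\ge c_1U\sqrt{TK}\,\Gamma(T/K)-\epsilon e^{12K}.\tag{6}$$

Suppose $\Lambda$ exceeds a large universal constant, and take $K=\lfloor\Lambda/24\rfloor$. By (1), $\Gamma(T)\le3K^2\Gamma(T/K)$. Also $U\sqrt T\,\Gamma(T)\ge\epsilon(e^\Lambda-e)$. The first term of (6) is thus at least $c_1\epsilon(e^\Lambda-e)/(3\Lambda^2)$. The subtracted term is at most $\epsilon e^{\Lambda/2}$, and so is at most half the first.

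The claim follows because $K\ge\Lambda/48$ and $\Gamma(T/K)\ge\Gamma(T/\Lambda)$. For bounded $\Lambda$, it follows from part 1. ∎

**Proof of Theorem 5.** Assume (a). Apply the estimator to every interval, with fresh randomness and failure probability $\delta/T^2$. Given the history before an interval, the learner and adversary together form a valid adversary for the estimation problem on it. With probability $1-\delta$, the estimates are therefore $\rho$-accurate for $\rho(n)=n^\alpha\operatorname{polylog}(T/\delta)$. Theorems 2 and 3 give (b) and (c).

Conversely, either (b), or (c) with $\epsilon=1$, supplies an algorithm with $\sup_{\|u\|\le1}R_{4n}(u)\le r=\tilde O(n^\alpha)$ with probability $1-\delta$. Given $n$ observations, put $\theta=r/(2n)$ and simulate this algorithm for $4n$ rounds with linear losses:

- If it plays $w$ with $G\|w\|\le\theta$ and unread observations remain, give it the next observation.
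- Otherwise, invent a round with gradient $Gw/\|w\|$ (or $0$ if $w=0$), and sample an observation for it.

This is a run against a valid adversary, so the regret bound holds with probability $1-\delta$. We work on that event.

A real round has loss at least $-\theta$. An invented round has nonnegative loss, which exceeds $\theta$ while unread observations remain. If any remained at the end, the total loss would exceed $3n\theta-n\theta=r$, contradicting the bound at $u=0$. So all observations are read, and the total loss is at least $-r/2$.

Let $S$ and $S'$ be the sums of the real and invented gradients. The regret bound now gives $\|S+S'\|\le3r/2$. The known vector $-S'$ is the required estimate. ∎

## Appendix D: Dependent and Heavy-tailed Noise

We use two inequalities for martingale differences $d_i$ in a separable Hilbert space (Pinelis, 1994, Theorems 3.4 and 3.5). If $\|d_i\|\le a$ and $\sum_i\mathbb E_{i-1}\|d_i\|^2\le v$ almost surely, then

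$$\mathbb P\Big(\Big\|\sum_id_i\Big\|>x\Big)\le2\exp\Big(-\frac{x^2}{2(v+ax/3)}\Big).\tag{7}$$

If there are at most $N$ differences and $\|d_i\|\le a$, then

$$\mathbb P\Big(\Big\|\sum_id_i\Big\|>a\sqrt{2NL}\Big)\le2e^{-L}.\tag{8}$$

**Lemma 12.** *Under (3), with probability at least $1-\delta$, the estimates (4) are $\rho$-accurate for*

$$\rho(n)=C\big(GL+\sigma n^{1/p}L^{1-1/p}+\kappa_H\beta\sqrt L\,n^H\big).$$

*Proof.* Fix an interval $I$ of length $n$. Put $r=\sigma(n/L)^{1/p}$, $\tau=G+r$ and $\xi'_t=\xi_t\mathbf 1[\|\xi_t\|\le r]$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$.

**Step 1: Remove the losses.** Let $N$ count the $t\in I$ with $\|\xi_t\|>r$. Each such event has conditional probability at most $L/n$, so $\mathbb Ee^N\le e^{(e-1)L}$. Hence $N<k$ except with probability $e^{-L}$.

In that case fewer than $k$ observations have norm above $\tau$, so $\tau_I\le\tau$. Raising the clipping level from $\tau_I$ to $\tau$ changes fewer than $k$ terms, each by at most $\tau$. Moreover, $\operatorname{clip}_\tau(g_t)-\mu_t=\xi_t'$ whenever $\|\xi_t\|\le r$, and the two sides differ by at most $2\tau$ otherwise. Therefore

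$$\Big\|\hat S_I-S_I-\sum_{t\in I}\xi_t'\Big\|\le3k\tau\le12L(G+r).$$

The remaining sum involves only the noise.

**Step 2: Center the noise.** Write

$$\xi_t'=(\xi'_t-\mathbb E_{t-1}\xi'_t)+\mathbb E_{t-1}(\xi_t'-\xi_t)+\mathbb E_{t-1}\xi_t.$$

The first terms are martingale differences bounded by $2r$, with total conditional variance at most $n\sigma^pr^{2-p}=r^2L$. By (7), their sum has norm at most $3rL$ except with probability $2e^{-L}$. The second terms have total norm at most $n\sigma^pr^{1-p}=rL$.

**Step 3: Bound the drift.** For the third terms we use dyadic splitting, as in Peligrad et al. (2007). Let $m=\lceil\log_2n\rceil$. For $j\le m$, split $I$ into consecutive cells of length $2^j$, the last possibly shorter. For a cell $Q$ put $x_Q=\mathbb E_{\min Q-1}\xi_Q$, and let $Z_j$ be the sum of $x_Q$ over the cells of level $j$. Then $Z_0=\sum_{t\in I}\mathbb E_{t-1}\xi_t$ and $\|Z_m\|\le\beta n^H$.

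For a cell $Q$ of level $j+1$, let $Q''$ be its second subcell, if it has one. The tower rule gives

$$Z_j-Z_{j+1}=\sum_{Q:\ Q''\text{ exists}}\big(x_{Q''}-\mathbb E_{\min Q-1}x_{Q''}\big).$$

This is a sum of at most $n/2^j$ martingale differences, each bounded by $2\beta2^{jH}$. Apply (8) at every level. Except with probability $2me^{-L}$,

$$\|Z_0\|\le\beta n^H+2\beta\sqrt{2nL}\sum_{2^j<n}2^{j(H-1/2)}\le C\kappa_H\beta\sqrt L\,n^H.$$

The three steps give the claimed error on $I$, since $rL=\sigma n^{1/p}L^{1-1/p}$. Their total failure probability is at most $(3+2m)e^{-L}\le5Te^{-L}$. A union bound over at most $T^2$ intervals finishes the proof. ∎

**Proof of Theorem 6.** For the profile of Lemma 12,

$$\bar\rho(n)\le\min(Gn,CGL)+C\sigma n^{1/p}L^{1-1/p}+C\kappa_H\beta\sqrt L\,n^H.$$

Summing the geometric series gives

$$\Gamma(n)\le C\big(G\sqrt L+\kappa_{1/p}\,\sigma L^{1-1/p}n^{1/p-1/2}+\kappa_H^2\beta\sqrt L\,n^{H-1/2}\big).$$

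Apply Theorem 3 with $\Delta=1/2$. The bound on $\Lambda$ follows from (1). ∎

**Proof of Theorem 7.** Let $d_t=w_{t+1}-w_{t+1-b_t}$, which is $\mathcal F_t$-measurable. Apply Lemma 9 to the sequence $g_t$, for which plain sums have no error:

$$\sum_{t\le T}\langle g_t,w_t-u\rangle\le A_{m-1}\Delta+\sum_{t\le T}\frac{\|g_t\|_*^2}{2\lambda}-\sum_{t<T}\frac{\lambda_{j(t)}}2\|d_t\|^2.$$

Starting from $t=s-1$ and repeatedly replacing $t$ by $t-b_t$ visits exactly the positive $t$ with $t<s\le t+b_t$. Hence $w_s-w_1=\sum_{t:\ t<s\le t+b_t}d_t$, and

$$\sum_{s\le T}\langle\xi_s,w_s-u\rangle=\langle\xi_{(0,T]},w_1-u\rangle+\sum_{t<T}\big\langle\xi_{(t,\min(t+b_t,T)]},d_t\big\rangle.$$

Subtract this identity from the preceding inequality. Conditioning on $\mathcal F_t$ and using Young's inequality,

$$\mathbb E\Big[-\big\langle\xi_{(t,\min(t+b_t,T)]},d_t\big\rangle-\frac{\lambda_{j(t)}}2\|d_t\|^2\Big]\le\frac{\rho(b_t)^2}{2\lambda_{j(t)}}.$$

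Since $\mathbb E\|g_t\|_*^2\le(G+\sigma)^2$, the calculation in the proof of Theorem 2 gives

$$\mathbb ER_T(u)\le\sqrt{2\Delta T}\Big(G+\sigma+\sum_{2^j<T}2^{-j/2}\rho(2^j)\Big)+\sqrt{2\Delta}\,\rho(T).$$

If $2^j\le T<2^{j+1}$, concavity gives $\rho(T)\le\sqrt{2T}\,2^{-j/2}\rho(2^j)$. This proves the stated bound, which is $O(\sqrt T)$ when $\sum_n\rho(n)n^{-3/2}$ converges.

If the series diverges, choose $a\in(0,1]$ with $a\rho(1)\le\min(G,\sigma)$. Every admissible pair for the profile $a\rho$ satisfies the hypotheses of the theorem. For that profile $\Gamma(T)\to\infty$, so Theorem 4 rules out regret $O(\sqrt T)$. ∎

## Appendix E: Unknown Errors

**Proof of Theorem 8.** The diameter of $\mathcal W$ is at most $2\sqrt{2\Delta}$. If $\mathcal E>GT$, the trivial regret bound proves the first claim, so assume $\mathcal E\le GT$.

Consider phase $k$, with length $s$, weight $\lambda^{(k)}$ and total squared error $\mathcal E_k^2$. Apply Lemma 9 at horizon $s$, and put $Q=\frac12\sum_{t<s}\|u_t-w_{t+1}\|^2$. Then $Q\ge M_s$, so $Q\ge4h\Delta$ in every phase except possibly the last.

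The terms of $Q$ that are absent from $M_{s-1}$ have $s-1-b_t\le t\le s-1$. There is at most one such $t$ for each value of $j(t)$, and each term is at most $4\Delta$. Since $M_{s-1}<4h\Delta$, we get $Q\le8h\Delta$. By Cauchy–Schwarz, the regret of the phase is at most

$$h\Delta\lambda^{(k)}+\frac{G^2s}{2\lambda^{(0)}}+4\sqrt{h\Delta}\,\mathcal E_k-\lambda^{(k)}Q.$$

Sum over the phases $k=0,\dots,K$, using $h\Delta\lambda^{(k)}=2^kG\sqrt{h\Delta T}$:

$$R_T(u)\le\sqrt{h\Delta}\,\Big[G\sqrt T\big(\tfrac72-2^{K+1}\big)+4\sqrt{K+1}\,\mathcal E\Big].$$

Let $i=\max(0,K+1-h)$, so that $\sqrt{K+1}\le\sqrt h+i$. If $i\ge1$, then $2^{K+1}=2^h2^i\ge4Ti$. In all cases, therefore, $4i\mathcal E\le G\sqrt T\,2^{K+1}$. This proves the first claim.

Scaling an estimate down to norm $G|I|$ at most doubles its error, and leaves an error of at most $2G|I|$. The new error is thus at most $2\bar\rho(|I|)$. The requested intervals of length $2^j$ are disjoint, so

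$$\mathcal E\le2\Big(T\sum_{2^j\le T}2^{-j}\bar\rho(2^j)^2\Big)^{1/2}\le2\sqrt T\,\big(\Gamma(T)-G\big).$$

Substituting this into the first claim gives the second. ∎
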